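# How Many Successes Does Off-Policy Evaluation Need? Sharp Exponents Under Sparse Rewards, Realizability and Switching Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward shaping has been proposed for off-policy evaluation (OPE) on the grounds that failed trajectories carry signal when rewards are sparse. We determine how much this signal is worth. We assume known action ratios bounded by $\rho$, a finite class of state potentials that contains the evaluation policy's value function, and coverage $C$ of the policies that switch once from the behavior policy to the evaluation policy. We assume neither Bellman completeness nor a model of density ratios.

For every horizon $T$ and every nondecreasing bound $v_t$ on the chance of success from time $t$, the minimax number of successes needed for a sufficiently small fixed relative error is $K^{1\pm\alpha}$, up to constants and the logarithm of the class size. Here $\alpha>0$ is arbitrarily small, and $K$ is the value of an explicit scheduling problem. Coverage enters $K$ through the root $\Gamma$ of $\Gamma\log\Gamma=(C-1)/e$. If the chance of success builds up geometrically, polynomially many successes in $T$ are necessary and sufficient, and we identify the degree. If it stays at one exponentially small level throughout, a bounded number suffices. Importance sampling can need $\rho^T$ successes in both cases.

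## 1. Introduction

Off-policy evaluation estimates the value of an *evaluation policy* from trajectories logged under a *behavior policy*. In many applications the only reward is a rare success at the end of a long episode. If the evaluation policy succeeds with probability $V$, even on-policy Monte Carlo needs about $1/V$ episodes. The natural measure of difficulty is therefore $k=nV$, the number of successes that $n$ episodes would be expected to contain on-policy. It measures the overhead of working off-policy.

Consider a corridor with $T$ steps, each fatal with probability one half. Suppose the behavior policy takes the evaluation policy's action half of the time. Importance sampling (IS) uses only successful episodes in which every action agrees, so it needs $k\approx2^T$. Doubly robust (DR) estimators keep the same weight on the final reward. Yet the log also contains a very large number of failures, and these reveal a great deal about the early dynamics.

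Majumdar, Doshi-Velez and Parbhoo (2026) propose to use these failures through state potentials that need not satisfy a Bellman equation. They obtain the variance reduction of a linear control variate, and their finite-sample guarantee requires of order $\rho^{2T}$ trajectories. This leaves their motivating question open: *given a good class of potentials, how far can failures substitute for successes?*

We answer it at the level of exponents, over all estimators. At a few checkpoints, our estimator replaces the accumulated importance weight by a smaller weight that gives every potential the same average. The replacement uses no rewards, so failures can pay for it. Each replacement, however, can inflate the weights that remain. The main work is to find the exact inflation factor. The obvious bound is the coverage coefficient $C$. The true factor is the smaller number $\Gamma>1$ defined by
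$$\Gamma\log\Gamma=\frac{C-1}{e}.\tag{1}$$
In the corridor, with a realizable class and $C=2$, the number of successes needed is about $T^{0.40}$.

**Contributions.** Our results assume known bounded action ratios, a finite realizable class and switching coverage (Section 3).

1. We give a shaping-based estimator whose weights grow by any prescribed factor above $\Gamma$ per checkpoint (Theorem 4.6).
2. We prove that no estimator achieves a factor below $\Gamma$ at small relative error, even with two candidate potentials (Theorem 5.1). Together these results give the minimax exponent for every horizon and sparsity profile (Theorem 4.2).
3. We compute the answer for two basic kinds of sparsity, and we also determine it when only the evaluation policy is covered (Section 6).

## 2. Related Work

**IS, DR and Shaped Estimators.** IS (Precup et al., 2000) and DR (Jiang & Li, 2016) have variance that can be exponential in the horizon. Parbhoo et al. (2020) and Majumdar et al. (2026) build control variates from potential-based shaping (Ng et al., 1999). Marginalized estimators avoid long products of ratios using a small state space (Xie et al., 2019) or additional conditions on weight and value classes (Uehara et al., 2020). Ayoub et al. (2024) prove batch learning bounds that improve with small values, under Bellman completeness.

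**Evaluation Under Realizability.** Foster et al. (2022) show that realizability and coverage do not give polynomial sample complexity. Jia et al. (2024) extend this to OPE from trajectories, with coverage polynomial in the horizon and accuracy inversely proportional to it. Theirs is the closest lower bound to ours, and they identify the growth of an aggregated coverage coefficient as the obstruction. From these two papers we borrow the idea of hiding types among states of equal value. From Jia et al. we also borrow long blocks in which off-policy actions resample the state.

Polynomial guarantees are known under stronger coverage (Xie & Jiang, 2021), or under linear realizability for many policies (Zhao & Qin, 2026). To our knowledge, neither the dependence on sparsity nor the constant (1) has been determined before.

**Balancing Weights.** Matching weighted moments is classical (Hainmueller, 2012). The closest algorithm is Q-MMR (Li & Jiang, 2026), which matches moments recursively under realizability and bounds the error by matching losses and weight norms. We bound such quantities in advance, at the optimal growth rate. Our multiplicative update is the Prod rule of Cesa-Bianchi et al. (2007). Our analysis uses a geometric mixture of switching times, which resembles emphatic weighting (Sutton et al., 2016; Hallak et al., 2016).

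## 3. Preliminaries and Notation

**Sparse-Reward MDPs.** The state space is countable, the action space is finite, and transitions may depend on time. An episode is $(s_0,a_0,\dots,s_T,R)$, where the law of $R\in\{0,1\}$ depends only on $s_T$. We observe $n$ independent episodes from a Markov policy $\pi_b$ and evaluate a Markov policy $\pi_e$. Write
$$V_t(s)=\mathbb P_{\pi_e}(R=1\mid s_t=s),\qquad V=\mathbb E\,V_0(s_0),\qquad W_{t:u}=\prod_{j=t}^{u-1}\frac{\pi_e(a_j\mid s_j)}{\pi_b(a_j\mid s_j)}.$$
Unmarked expectations are under $\pi_b$, and $\mathbb P_n$ denotes the average over the $n$ episodes. A *sparsity profile* is a known sequence $0<v_0\le\dots\le v_T\le1$. Fix known constants $\rho>1$ and $C>1$.

**Assumption 1 (Bounded Ratios).** Both policies are known, and $\pi_e\le\rho\,\pi_b$.

**Assumption 2 (Realizable Potentials).** We are given a finite class $\mathcal F$ of sequences $f=(f_0,\dots,f_T)$ of state functions with $0\le f_t\le v_t$. It contains $f^\star=(V_0,\dots,V_T)$.

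**Assumption 3 (Switching Coverage).** For all $0\le t<u\le T$, we have $\mathbb E[W_{t:u}\mid s_u]\le C$.

Assumption 3 says that following $\pi_b$ until time $t$ and $\pi_e$ afterwards makes no state more than $C$ times as likely as under $\pi_b$. It is implied by the usual all-policy concentrability. It gives $V\le C\,\mathbb ER$. So when $\pi_e$ is at least as good as $\pi_b$, the expected number of *logged* successes lies between $nV/C$ and $nV$.

**Minimax Number of Successes.** Let $n^\star$ be the least $n$ for which some estimator satisfies
$$\mathbb E|\widehat V-V|\le\varepsilon V$$
on every instance obeying Assumptions 1–3 with $|\mathcal F|\le F$ and $V\ge v_0/4$. The last condition makes $v_0$ the scale of the success probability. We study $k^\star=n^\star v_0$.

## 4. Balanced Shaping Weights

### 4.1. The Main Theorem

**Definition 4.1 (Checkpoint Cost).** A *schedule* is a sequence $0=t_0<t_1<\dots<t_m\le T$ with $m\ge0$. For $G>1$, its cost is
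$$\operatorname{cost}_G=\max\Big\{\max_{1\le i\le m}G^{i-1}\rho^{\,t_i-t_{i-1}}v_{t_i},\ \ G^m\rho^{\,T-t_m}\Big\}.$$
Let $K_G$ be the least cost of any schedule.

Each term multiplies the inflation from earlier checkpoints by the importance weight of one block. The factor $v_{t_i}$ is the contribution of failures: a block that ends while success is still unlikely is cheap when measured in successes.

**Theorem 4.2 (Minimax Number of Successes).** *Fix $\rho>1$, $C>1$ and $\alpha\in(0,1)$. There are $\varepsilon_0,c_1,c_2>0$, depending only on these three numbers, such that for every horizon, sparsity profile, $F\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c_1K_\Gamma^{\,1-\alpha}\ \le\ k^\star\ \le\ \varepsilon^{-c_2}K_\Gamma^{\,1+\alpha}\log F.$$

The proof is completed at the end of Section 5. It uses the following consequences of Definition 4.1:
$$G^m\le\operatorname{cost}_G,\qquad K_G\le K_{G^s}\le K_G^{\,s}\quad(s\ge1).\tag{2}$$
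For the last inequality, replacing $G$ by $G^s$ multiplies the cost of a schedule by at most $G^{(s-1)m}$.

### 4.2. The Estimator

Fix a schedule, $G>1$, an integer $q\ge1$ and $\varepsilon\in(0,1)$. Set
$$\eta=\frac{\varepsilon}{18(m+1)},\quad \beta=\frac{1-\eta}{1+\eta},\quad u_0=\frac\varepsilon6,\quad B_i=G^iu_0^{-q},\quad b=GB_0\operatorname{cost}_G.$$
At checkpoint $i$, all state functions are evaluated at $s_{t_i}$.

**Algorithm 1 (Balanced Shaping).** Run steps 1–3 separately for each candidate $f\in\mathcal F$.

1. For each $i\le m$, form the dictionary $\mathcal H_i=\{0,f_{t_i}\}\cup\{-f'_{t_i}:f'\in\mathcal F\}$. Give each element wealth one.
2. Process the episodes in order. For the current episode, set $\omega_0=1$ and do the following for $i=1,\dots,m$.
   - Let $\bar\Phi_i$ be the wealth-weighted average of $\mathcal H_i$.
   - Set $u_i=(\bar\Phi_i/f_{t_i})_+$, with $u_i=0$ if $f_{t_i}=0$.
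   - Set the incoming weight $X_i=\omega_{i-1}W_{t_{i-1}:t_i}$ and the outgoing weight $\omega_i=B_iu_i^q$.
   - Multiply the wealth of each $\Phi\in\mathcal H_i$ by $1+\frac\eta b(X_i-\omega_i)\Phi$.

   Finish the episode by setting $X_{m+1}=\omega_mW_{t_m:T}$.
3. Compute
$$\operatorname{pen}_i=\max_{f'\in\mathcal F}\Big(\mathbb P_n\big[(\beta\omega_i-X_i)f'_{t_i}\big]\Big)_+,\qquad \widehat V_f=\beta^{2m+1}\,\mathbb P_n[X_{m+1}R]-\sum_{i=1}^m\operatorname{pen}_i .$$

**Output:** $\widehat V=\max_{f\in\mathcal F}\widehat V_f$.

The terms $(X_i-\omega_i)\Phi$ are what remains when weighted potential differences are telescoped. The algorithm learns weights that make their averages small, and it does so without using rewards.

Since $\bar\Phi_i\le f_{t_i}$, we have $u_i\le1$ and $\omega_i\le B_i$. Hence $X_i|\Phi|$, $\omega_i|\Phi|$ and $X_{m+1}R$ all lie in $[0,b]$. In particular, all wealths stay positive.

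### 4.3. Theoretical Guarantees

Write $Y_0=V$, $Y_i=V_{t_i}(s_{t_i})$ for $1\le i\le m$, and $Y_{m+1}=R$. Let $\mathcal G_i$ be generated by the earlier episodes and by the current episode up to $s_{t_i}$, except that $\mathcal G_0$ contains only the earlier episodes. The Bellman equation gives
$$\mathbb E[X_iY_i\mid\mathcal G_{i-1}]=\omega_{i-1}Y_{i-1}\qquad(1\le i\le m+1).\tag{3}$$
Define
$$r=\frac{b\log(|\mathcal F|+2)}{\eta n},\qquad A_i=\mathbb P_n[X_iY_i],\qquad \Delta_i=\mathbb P_n\big[(X_i-\omega_i)u_if_{t_i}\big]+r .$$

**Lemma 4.3 (Balance).** *For every candidate, every checkpoint and every dataset,*
$$\Delta_i\ge0,\qquad \mathbb P_n[(\beta X_i-\omega_i)f_{t_i}]\le\Delta_i,\qquad \operatorname{pen}_i\le\Delta_i.$$

*Proof.* Each episode multiplies the total wealth by $1+\frac\eta b(X_i-\omega_i)\bar\Phi_i$. The total starts at no more than $|\mathcal F|+2$ and ends at no less than the wealth of any single $\Phi$.

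Take logarithms. Use $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$, together with $(X_i-\omega_i)^2\Phi^2\le b(X_i+\omega_i)|\Phi|$. This gives
$$\mathbb P_n\big[(X_i-\omega_i)\Phi-\eta(X_i+\omega_i)|\Phi|\big]\le\mathbb P_n[(X_i-\omega_i)\bar\Phi_i]+r.$$
The right side is at most $\Delta_i$. Indeed, $\bar\Phi_i=u_if_{t_i}$ where $\bar\Phi_i>0$, and $u_i=\omega_i=0$ elsewhere. Now take $\Phi=0$, $\Phi=f_{t_i}$ and $\Phi=-f'_{t_i}$ in turn, dividing by $1+\eta$ in the last two cases. $\square$

**Lemma 4.4 (No Candidate Overshoots).** *Under Assumptions 1 and 2, $\mathbb E(\widehat V-V)_+\le(m+1)r$.*

*Proof.* Let $U_i^f=\mathbb P_n[\beta X_iY_i-\omega_{i-1}Y_{i-1}]$. For $x\in[0,1]$ we have $e^{\eta\beta x}\le1+\eta x$. By (3), for each episode,
$$\mathbb E\Big[\exp\big\{\tfrac\eta b(\beta X_iY_i-\omega_{i-1}Y_{i-1})\big\}\,\Big|\,\mathcal G_{i-1}\Big]\le1.$$
Multiplying over episodes gives $\mathbb E\exp(\eta nU_i^f/b)\le1$. Summing over $f$ and applying Jensen's inequality yields $\mathbb E\max_f(U_i^f)_+\le r$.

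By definition, $\beta A_1=V+U_1^f$. Since $f^\star\in\mathcal F$, we also have $\beta\,\mathbb P_n[\omega_iY_i]\le A_i+\operatorname{pen}_i$. Therefore
$$\beta^2A_{i+1}\le A_i+\operatorname{pen}_i+(U_{i+1}^f)_+ .$$
Multiply by $\beta^{2i-1}$ and sum over $1\le i\le m$. The result is $\widehat V_f\le V+\sum_{i=1}^{m+1}(U_i^f)_+$ for every $f$. $\square$

The next lemma is the source of the constant $\Gamma$. Put
$$z=e\Gamma,\qquad c_q=1-z^{-1/q},\qquad e_q=(q+1)(1+1/q)^q,\qquad G_q=\frac{C+z-1}{c_qe_q}.$$
Equation (1) says that $C+z-1=z\log z$. Since $c_qe_q\to e\log z$, it follows that
$$G_q\to\Gamma\quad\text{as }q\to\infty.\tag{4}$$

**Lemma 4.5 (The Imbalances Telescope).** *Under Assumptions 1–3, if $G\ge G_q$, the run with $f=f^\star$ satisfies*
$$\sum_{i=1}^m\mathbb E\Delta_i\le u_0V+mr.$$

*Proof.* We first combine the coverage conditions into one sequence of state functions. These functions appear only in the analysis. Set $\chi_0=0$ and
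$$\zeta_i=1+(z-1)\chi_i(s_{t_i}),\qquad \chi_i(s)=\frac{\mathbb E[\zeta_{i-1}W_{t_{i-1}:t_i}\mid s_{t_i}=s]}{C+z-1}.$$
Unrolling this recursion with the Markov property and using Assumption 3 gives
$$0\le\chi_i=\sum_{j<i}\frac{(z-1)^{i-1-j}}{(C+z-1)^{i-j}}\,\mathbb E[W_{t_j:t_i}\mid s_{t_i}]\le1.$$
A convex function lies below its chord on $[0,1]$, so
$$\zeta_i^{-1/q}\le1-c_q\chi_i.\tag{5}$$

Write $\langle\cdot\rangle=\mathbb E\,\mathbb P_n[\cdot]$ and define
$$S_i=\big\langle(1-c_q\chi_i)\,\omega_iu_iY_i\big\rangle .$$
Then $S_i\ge0$ and $S_0=u_0V$.

For $x,y\ge0$ and $\zeta>0$, the weighted arithmetic–geometric mean inequality gives
$$x^qy\le\zeta^{-1/q}x^{q+1}+\zeta y^{q+1}/e_q.$$
Apply it with $(x,y,\zeta)=(u_{i-1},u_i,\zeta_{i-1})$, and multiply by $B_{i-1}W_{t_{i-1}:t_i}Y_i$. Since $\omega_j=B_ju_j^q$ for every $j\ge0$, we obtain
$$\langle X_iu_iY_i\rangle\le\big\langle\zeta_{i-1}^{-1/q}u_{i-1}X_iY_i\big\rangle+\frac1{Ge_q}\big\langle\zeta_{i-1}W_{t_{i-1}:t_i}\,\omega_iu_iY_i\big\rangle.$$

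By (3) and (5), the first term on the right is at most $S_{i-1}$. Given the earlier episodes, $\omega_iu_iY_i$ is a function of $s_{t_i}$ alone. The second term therefore equals
$$\frac{C+z-1}{Ge_q}\langle\chi_i\omega_iu_iY_i\rangle\le c_q\langle\chi_i\omega_iu_iY_i\rangle,$$
where we used $G\ge G_q$. Subtract $\langle\omega_iu_iY_i\rangle$ from both sides and add $r$. This gives
$$\mathbb E\Delta_i\le S_{i-1}-S_i+r,$$
and summing over $i$ proves the lemma. $\square$

**Theorem 4.6 (Finite-Sample Guarantee).** *Under Assumptions 1–3, let $G>1$ satisfy $G\ge G_q$. For any schedule, Algorithm 1 has $\mathbb E|\widehat V-V|\le\varepsilon V$ whenever*
$$nV\ \ge\ 216\,G\,(6/\varepsilon)^q\,\varepsilon^{-2}(m+1)^2\log(|\mathcal F|+2)\,\operatorname{cost}_G .$$

*Proof.* Consider the run with $f=f^\star$. Equation (3) and Lemma 4.3 give $\mathbb EA_1=V$ and
$$\mathbb EA_{i+1}=\langle\omega_iY_i\rangle\ge\beta\,\mathbb EA_i-\mathbb E\Delta_i.$$
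Using $\operatorname{pen}_i\le\Delta_i$ and Lemma 4.5, we get
$$\mathbb E\widehat V\ge\mathbb E\widehat V_{f^\star}\ge\beta^{3m+1}V-2(u_0V+mr).$$
Now combine $|x|=2x_+-x$, Lemma 4.4 and $\beta\ge1-2\eta$:
$$\mathbb E|\widehat V-V|\le(6m+2)\eta V+2u_0V+(4m+2)r.$$
Each of the three terms is at most $\varepsilon V/3$. $\square$

### 4.4. Relation to DR and Shaped Control Variates

Suppose $\pi_e$ is deterministic, $\pi_b$ takes its action with probability $1/\rho$, and $V_T\le\frac12$. Consider any estimator $\mathbb P_n[W_{0:T}R]+Z$ in which $Z$ depends only on the states, the actions and independent data. This form includes DR and the shaped estimators of Majumdar et al. (2026), provided their critics, potentials, coefficients and centering come from an oracle or an independent sample.

Conditioning on the states and actions shows that the variance is at least
$$\frac1n\mathbb E\big[W_{0:T}^2V_T(1-V_T)\big]\ge\frac{\rho^TV}{2n}.$$
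Constant relative mean squared error therefore requires $nV\gtrsim\rho^T$, however good the potential is. Algorithm 1 escapes this floor because it changes the weight on the reward, at the price of a small bias. If $V\ge v_0/4$, clipping its output to $[0,v_0]$ gives mean squared error at most $4\varepsilon V^2$ at the sample size of Theorem 4.6.

## 5. A Matching Lower Bound

**Theorem 5.1 (No Smaller Factor Is Possible).** *Let $1<G<\Gamma$. There are $\varepsilon_0,c>0$, depending only on $(\rho,C,G)$, such that for every horizon and profile, $F\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$k^\star\ge\frac{cK_G}{1+\log K_G}.$$

The construction uses a ladder of increasingly rare states. In any short stretch of data, the evaluation policy appears to climb the ladder at a steady rate. A hidden type ensures that it actually climbs at most once, which preserves coverage. Two environments with different values then differ observably only on high rungs.

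*Proof.* **Step 1: parameters.** At $\phi=1/(1+\log\Gamma)$ and $\theta=e\Gamma$, equation (1) gives
$$\phi+(1-\phi)\theta=C\phi,\qquad\theta^{1-\phi}=\Gamma.$$
Decrease $\theta$ slightly, and then move $\phi$ to a nearby rational number. We may thus arrange that $\phi+(1-\phi)\theta<C\phi$ and $\nu:=\log G/\log\theta<1-\phi$. Choose $\delta\in(0,\frac12]$ small enough that
$$\phi+(1-\phi)\theta\le C\phi\Big(1-\frac{2\delta}{\rho-1}\Big),\qquad \nu':=(1-\phi)\frac{1-\delta}{1+\delta}>\nu.\tag{6}$$

**Step 2: split times.** Let $K'=K_G/2$ and $N=\max\{0,\lfloor\log_G(K'/\rho)\rfloor\}$. Then $G^N\ge K'/(\rho G)$.

Set $\tau_0=0$. For $1\le i\le N$, let $\tau_i$ be the largest $t\in(\tau_{i-1},T]$ with $G^{i-1}\rho^{t-\tau_{i-1}}v_t\le K'$. The value $t=\tau_{i-1}+1$ qualifies. Moreover $\tau_i<T$, since otherwise $\tau_1,\dots,\tau_i$ would be a schedule of cost at most $K'<K_G$. By maximality,
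$$G^{i-1}\rho^{\,\tau_i+1-\tau_{i-1}}v_{\tau_i+1}>K'.\tag{7}$$

**Step 3: values on the ladder.** For integers $h\ge0$, put $D_{N+1}(h)=\delta\,\mathbf 1\{h\ge\nu N\}$. Call level $h$ *active* at split $i$ if $h\ge\nu(i-1)$.

Define $D_i$ backwards in $i$. At inactive levels, set $D_i(h)=0$. At an active level, write $d=D_{i+1}(h)$ and $d'=D_{i+1}(h+1)$, and set
$$x_i(h)=\frac{d'-d}{(1-\phi)(1-d)+\phi(1+d')},$$
$$D_i(h)=d+(1-\phi)x_i(h)(1-d)=d'-\phi x_i(h)(1+d').\tag{8}$$
The choice of $x_i(h)$ makes the two expressions in (8) equal.

At an active level, $D_i(h)$ is a convex combination of $d$ and $d'$, with weight at least $\nu'$ on $d'$. By induction, each $D_i$ is nondecreasing with values in $[0,\delta]$, and $0\le x_i(h)\le2\delta$.

Let $\xi_j$ be the partial sums of independent Bernoulli$(\nu')$ variables. The same induction gives
$$D_1(0)\ge\delta\,\pi_0,\qquad\pi_0:=\mathbb P(\xi_j\ge\nu j\text{ for all }j\ge0).$$
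Here $\pi_0>0$. Indeed, $\nu'>\nu$ makes $\inf_j(\xi_j-\nu j)$ almost surely finite, and a long initial run of ones has positive probability.

**Step 4: two latent environments.** The latent states are a dead state $\bot$, two *sign states* $+1$ and $-1$, and pairs $(h,y)$ of a level $h\ge0$ and a type $y\in\{1,2\}$.

Let $\mu$ give mass $1/(C+1)$ to each sign state. It spreads the remaining mass over levels in proportion to $\theta^{-h}$. Independently of the level, the type is 1 with probability $\phi$. The initial state is drawn from $\mu$.

There are two actions. The evaluation policy always takes action 1, and the behavior policy takes it with probability $1/\rho$. Fix $\sigma\in\{+1,-1\}$. At step $t$, the process moves to the absorbing state $\bot$ with probability $1-v_t/v_{t+1}$. If it survives, action 0 redraws the state from $\mu$.

On survival, action 1 leaves the state unchanged, except at a split time $t=\tau_i$ ($i\ge1$) and an active level $h$. In that case:

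- type 1 moves to the sign state $\sigma$ with probability $(1-\phi)x_i(h)$, and otherwise stays at $(h,1)$;
- type 2 moves to the sign state $-\sigma$ with probability $\phi x_i(h)$, and otherwise moves to $(h+1,1)$.

At time $T$, toss a coin that lands heads with probability $v_T$. On tails, or at $\bot$, the reward is zero. On heads, the success probability is $(1\pm1)/2$ at the sign state $\pm1$, and $(1+\sigma D_{N+1}(h))/2$ at level $h$.

Let $i(t)=1+\#\{1\le j\le N:\tau_j<t\}$. Backward induction using (8) gives
$$V_t(h,y)=\tfrac12v_t\big(1+\sigma D_{i(t)}(h)\big),\qquad V_t(\pm1)=\tfrac12v_t(1\pm1),\qquad V_t(\bot)=0.$$
So the value is at most $v_t$ and *does not depend on the type*. Averaging over $\mu$,
$$V=\tfrac12v_0(1+\sigma\bar D),\qquad \mu(\text{level }0)\,\delta\pi_0\le\bar D\le\tfrac12.\tag{9}$$
In particular, $V\ge v_0/4$.

**Step 5: coverage.** Survival to time $u$ has probability $v_0/v_u$ under every policy, so we condition on it. The behavior policy and the switching policies choose actions independently of states. We may therefore also condition on the actions.

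Let $j$ be the number of steps between the last draw from $\mu$ and time $u$. During those steps the level rises at most once, because a rise produces type 1. We compare masses at each kind of state.

- *Sign states.* The mass of each lies in $[1/(C+1),\,C/(C+1)]$ for every $j$.
- *Type 2.* The mass of $(h,2)$ is nonincreasing in $j$. Replacing later actions by action 1 can only increase $j$. So switching cannot increase this mass.
- *Type 1.* The mass of $(h,1)$ is at most $\mu(h,1)+\mu(h-1,2)\le\mu(h,1)\,(\phi+(1-\phi)\theta)/\phi$. It is also at least $\mu(h,1)(1-2\delta j)$. Under $\pi_b$ we have $\mathbb Ej\le1/(\rho-1)$, so (6) bounds the ratio by $C$.

Thus Assumption 3 holds.

**Step 6: the visible episodes are close.** Erase the types from an episode. Reveal each survival outcome before the corresponding transition, and reveal the final coin before the reward.

Suppose the process meets an active split, and no split has occurred since the last draw from $\mu$. Given the visible history, the type is then 1 with probability $\phi$. Each sign state is entered with probability $\phi(1-\phi)x_i(h)$. The probabilities of staying and of rising do not depend on $\sigma$ either.

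Hence the conditional laws of the visible process under $\sigma=\pm1$ agree until one of the following events occurs.

- $\mathcal E_i$, for $2\le i\le N$: the actions at times $\tau_{i-1},\dots,\tau_i$ all equal 1, the level at time $\tau_i$ is active, and the process survives to time $\tau_i+1$.
- $\mathcal E_{N+1}$: the final level is at least $\nu N$, and the final coin lands heads.

Given survival and the actions, the level is at least $w$ with probability at most $\theta^{1-w}$. Since $\theta^\nu=G$, inequality (7) gives
$$\mathbb P(\mathcal E_i)\le\rho^{-(\tau_i+1-\tau_{i-1})}\,\frac{v_0}{v_{\tau_i+1}}\,\theta G^{-(i-1)}\le\frac{\theta v_0}{K'}.$$
Similarly, $\mathbb P(\mathcal E_{N+1})\le\theta v_0G^{-N}\le\theta\rho Gv_0/K'$.

Couple the two processes until the first such event. The total variation distance between the two laws of $n$ visible episodes is then at most
$$nv_0\,\theta(N+\rho G)/K'.\tag{10}$$

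**Step 7: hiding the types in an MDP.** Choose a large integer $J$ such that $\phi J$ is an integer. For each $t$, choose a subset $I_t\subset\{1,\dots,J\}$ of size $\phi J$. At time $t$, the observed state is the level together with a fresh *tag*. The tag is uniform on $I_t$ for type 1, and uniform on its complement for type 2. Sign states and $\bot$ are observed as they are.

For fixed $\sigma$ and $(I_t)$, this is a fully observed MDP with the same coverage ratios. Its value function depends neither on the tag nor on $(I_t)$. So one class of two potential sequences satisfies Assumption 2 for all these MDPs.

Now draw the sets $I_t$ independently and uniformly. Given the latent episodes, the probability that two episodes share a tag at some time tends to zero as $J\to\infty$, uniformly over the latent episodes. If no tag is shared, symmetry makes the tags at each time a uniformly random tuple of distinct values, independently across times and whatever the types are. The two mixtures over $(I_t)$ are therefore at total variation distance at most (10) plus $o(1)$.

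Suppose (10) is at most $1/4$, and take $J$ large enough that the distance is at most $1/2$. By (9), the two values differ by $v_0\bar D$. Le Cam's two-point bound gives
$$\mathbb E|\widehat V-V|\ge v_0\bar D/4$$
on some instance, for every estimator. This exceeds $\varepsilon V$ whenever $\varepsilon\le\varepsilon_0:=\mu(\text{level }0)\,\delta\pi_0/5$. Since $N\le\log_GK_G$, the theorem follows. $\square$

*Proof of Theorem 4.2.* For the upper bound, take $G=\Gamma^{1+\alpha/2}$, and use (4) to choose $q$ with $G_q\le G$. Apply Theorem 4.6 to a schedule attaining $K_G$. By (2), $K_G\le K_\Gamma^{1+\alpha/2}$ and $(m+1)^2=O(K_\Gamma^{\alpha/2})$. Taking $\varepsilon_0\le\frac12$ absorbs the constants into $\varepsilon^{-c_2}$.

For the lower bound, apply Theorem 5.1 with $G=\Gamma^{1-\alpha/2}$. By (2), $K_\Gamma^{1-\alpha/2}\le K_G\le K_\Gamma$, so the logarithmic factor costs at most $O(K_\Gamma^{\alpha/2})$. $\square$

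## 6. Results and Discussion

Write $\kappa=\log\Gamma$. In this section, $\asymp$ hides constants that depend only on $\rho$, $C$ and, where it appears, $\lambda$.

**When the chance of success builds up geometrically, the overhead is polynomial in the horizon.**

**Corollary 6.1 (Steady Attrition).** *Let $v_t=\lambda^{T-t}$ with $\lambda\in(0,1)$, and put $g=1+\log(1/\lambda)/\log\rho$. Then*
$$K_\Gamma\asymp T^{\,\kappa/\log g}.$$

*Proof.* Write $y_i=T-t_i$. The logarithms of the terms in the cost are
$$(i-1)\kappa+(y_{i-1}-gy_i)\log\rho\qquad\text{and}\qquad m\kappa+y_m\log\rho.$$
If all are at most $x$, then $m\le x/\kappa$, and unrolling the inequalities gives
$$T\log\rho\le\sum_{i=0}^mg^i(x-i\kappa)\le\kappa\,g^{x/\kappa}\sum_{j\ge0}(j+1)g^{-j}.$$
This proves the lower bound.

For the upper bound, take $m=\lceil\log_gT\rceil$ and $y_i=\lceil Tg^{-i}\rceil$. Then $y_{i-1}-gy_i\le1$ and $y_m=1$. After deleting repeated checkpoints, the cost is at most $\rho\Gamma^m$. $\square$

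For the corridor of Section 1, we have $g=2$ and $\kappa\approx0.278$, so the degree is approximately $0.40$. The total number of episodes is still exponential, as it would be on-policy. What becomes polynomial is the additional cost of evaluating off-policy.

**When success is unlikely from every state, rarity and horizon add in quadrature.**

**Corollary 6.2 (Uniformly Rare Success).** *Let $v_t=p$ for all $t$, and put $\ell=\log(1/p)$. Then*
$$K_\Gamma\asymp\exp\Big(\sqrt{\ell^2+2\kappa T\log\rho}-\ell\Big).$$
*For fixed $F$ and sufficiently small fixed $\varepsilon$, $k^\star$ stays bounded as $T\to\infty$ if and only if $\ell=\Omega(T)$.*

*Proof.* Let $Q(x)=\int_0^x(\ell+w)\,dw$. The displayed exponent $x^\star$ solves $Q(x^\star)=\kappa T\log\rho$.

If a schedule has cost at most $e^x$, then $m\kappa\le x$. Summing its block lengths gives
$$\kappa T\log\rho\le\sum_{i=0}^m\kappa(\ell+x-i\kappa)\le Q(x+\kappa).$$
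Hence $x\ge x^\star-\kappa$.

Conversely, let $m=\lceil x^\star/\kappa\rceil$, and give block $i$ the length $\lceil(\ell+(m-i+1)\kappa)/\log\rho\rceil$. These lengths sum to at least $Q(m\kappa)/(\kappa\log\rho)\ge T$. Truncating at time $T$ gives a schedule of cost at most $\rho\Gamma^m$.

Finally, $x^\star$ stays bounded exactly when $\ell=\Omega(T)$, and Theorem 4.2 transfers this to $k^\star$. $\square$

IS can need $\log n\approx\ell+T\log\rho$. The minimax requirement is $\log n\approx\sqrt{\ell^2+2\kappa T\log\rho}$. Thus rarer success *lowers* the number of successes required, because each success comes with more failures.

**Failures also help when only the evaluation policy is covered, but by less.**

**Theorem 6.3 (Single-Policy Coverage).** *Impose Assumption 3 only for $t=0$, and define $k^\star$ accordingly. Let*
$$K^{(1)}=\min_{0\le t\le T}\max\{\rho^tv_t,\ \rho^{T-t}\}.$$
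*There are $\varepsilon_0,c,c'>0$, depending only on $\rho$ and $C$, such that for $F\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$cK^{(1)}\le k^\star\le c'\varepsilon^{-3}K^{(1)}\log F.$$

*Proof.* For a schedule with $m\le1$, Lemma 4.5 uses coverage only from time zero. The upper bound is therefore Theorem 4.6 with $q=1$.

If $K^{(1)}=1$, the lower bound follows from Theorem 5.1. Otherwise, let $\tau\le T-1$ be the largest time with $\rho^{T-\tau}\ge K^{(1)}$. The definition of $K^{(1)}$ then forces $\rho^{\tau+1}v_{\tau+1}\ge K^{(1)}$.

Choose a rational $\phi<1$ and $\delta>0$ with $\phi(1-2\delta)\ge1/C$. Modify the construction of Section 5 in three ways.

- Use a single split at time $\tau$, with $D_2(h)=\delta\mathbf 1\{h\ge1\}$.
- Put all the level mass of $\mu$ on level 0.
- In the initial draw only, force the type to be 1.

The evaluation policy now visits only $(0,1)$, the sign states and $\bot$. Its density ratio at $(0,1)$ is at most $1/(\phi(1-2\delta))\le C$. The other ratios are bounded as in Step 5.

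The visible laws differ only on two events. In the first, all actions up to time $\tau$ equal 1 and the process survives the split. In the second, all actions from time $\tau$ onward equal 1, the process survives, and the final coin lands heads. Each event has probability at most $v_0/K^{(1)}$. The two values differ by a constant multiple of $v_0$, so Step 7 completes the proof. $\square$

For $v_t\equiv p$, this gives $K^{(1)}\asymp1+\sqrt{p\rho^T}$. For steady attrition, $K^{(1)}$ is exponential in $T$. So the polynomial overhead in Corollary 6.1 does not survive if coverage is weakened to the evaluation policy alone.

## 7. Conclusions and Future Work

Under known bounded ratios, realizable potentials and switching coverage, the value of failed trajectories is described by one scheduling problem and the constant $\Gamma$. Failures can reduce the required number of successes to a polynomial in the horizon, or to a constant. Our estimator obtains this gain by using potentials to choose the weights.

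Several limits remain. The exponent is sharp in the limit of small fixed error, since $\varepsilon_0$ depends on $\alpha$, and we have not matched the dependence on $\varepsilon$ or on the class size. The lower bound is proved for switching coverage, not for constant all-policy concentrability. The profile bounds the value at every state, so it gives no gain after a time at which some state already guarantees success. Algorithm 1 enumerates $\mathcal F$, and we have not tested it empirically. Natural next steps are an implementation for large parametric classes and a version of the theorem for profiles that hold only on average.
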